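# Equitable partitioning with obstacles: a short proof of duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polygonal territory with obstacles carries a demand density. It is to be shared among $n$ facilities at least total travel distance, each facility receiving a prescribed positive fraction of the demand. Carlsson, Carlsson and Devulapalli showed that this problem has an $n$-dimensional dual, whose optimal weights determine the optimal assignment up to ties and null sets. We give a short, self-contained proof of their theorem, including the existence of optimal weights and of an optimal partition. The difficulty is that ties can occupy positive area. We share out the tied demand by least squares and observe that the dual objective can then be increased at a rate equal to the squared error. At a dual optimum the error is therefore zero.

**Keywords:** Semi-discrete optimal transport; Voronoi diagrams; complementary slackness

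## 1 Introduction

A standard way to balance the loads of several facilities is to give each facility $i$ a weight $\lambda_i$ and to send each customer to a facility for which distance minus weight is smallest. The main result of Carlsson, Carlsson and Devulapalli [2, Theorem 2] justifies this practice in a polygonal region with obstacles. The right weights maximize an explicit concave function of $n$ variables, and every cheapest assignment with the prescribed positive loads obeys them almost everywhere.

When ties between facilities have zero area, there is a well-known quick proof: the function is differentiable, and its first-order condition says that the loads are correct. Obstacles defeat this argument. If the shortest paths from two facilities turn around the same corner, a whole region behind that corner can be tied, even at the optimal weights (Remark 1). One must then show that the tied regions can be shared so that all the loads come out right simultaneously.

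We prove this by making two choices. First choose the weights that maximize the dual objective. Then share the tied regions so that the loads are as close as possible to their targets, in the sense of least squares. Raising each weight in proportion to its facility's relative shortfall increases the dual objective at a rate equal to the squared error, so there can be no error.

This argument has two advantages over the earlier proofs known to us that allow ties. First, it needs only the extreme value theorem in finite dimensions and basic integration, up to bounded convergence. It invokes no separation or duality theorem (even for finite linear programs), no subdifferential calculus and no weak compactness, and it does not discretize or regularize the problem. Second, it constructs an optimal partition directly. Strong duality, primal attainment and the absence of an integrality gap [2, Theorem 3] therefore come from one step.

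### Related work

The proof in [2] applies the Lagrange duality theorem of [10, Section 8.6] in a product of $L_1$ spaces, and integrality is then obtained by a separate analysis of the tied regions. The strict feasibility hypothesis of that theorem refers to the interior of the positive cone, which is empty in $L_1$, so this route requires some additional care.

The result is also a case of Kantorovich duality, which [13] derives from the Fenchel–Rockafellar theorem. The proof in [11, Section 2.2] uses finite linear programming, the Arzelà–Ascoli theorem and weak compactness. Korman, McCann and Seis [9] prove a related duality by quadratic penalization in a function space and a passage to the limit. A shorter classical route, in the manner of Dantzig and Wald [4], supports the convex set of attainable loads and costs by a hyperplane. It needs a further theorem, such as that of Lyapunov or of Banach–Alaoglu, to show that this set is closed. Existence and optimality conditions for partitions with prescribed areas go back at least to Corley and Roberts [3].

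The direct arguments of [1, 7, 8] concern costs for which ties have measure zero, so they do not give the present theorem. The plan of maximizing the dual and then perturbing the maximizer appears in [1, 6, 8].

The closest arguments that allow ties determine all supergradients of the dual objective. Mérigot and Thibert [11, Section 2.3] do so using a characterization of subdifferentials from convex analysis. Zhu and Ryzhov [15, Section 2.3], studying a quantile objective, group points by their set of tied indices, as we do. They obtain a valid sharing from the subdifferential formula for a maximum and the Rockafellar–Wets theorem [12] on subdifferentials of integrals. Our Theorem 1 replaces this machinery by one exchange of mass and one directional derivative.

The ideas behind that step are also classical. The shortest supergradient of a concave function gives its direction of steepest ascent (see Wolfe [14]), and our weighted least-squares loads form a lexicographically optimal base in the sense of Fujishige [5]. We use no results from these papers. Our contribution is the short proof obtained by combining the ideas.

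### Notational conventions and technical assumptions

Let $R$ be a bounded, connected polygonal region from which the obstacles have been removed, and let $p_1,\dots,p_n\in R$ be the facilities. We write $d_i(x)$ for the shortest-path distance in $R$ from $x$ to $p_i$. We use only that each $d_i$ is measurable and that $0\le d_i\le D$ for some constant $D$.

Demand has a probability density $f>0$ on $R$, and $\mu(E)=\iint_E f\,dA$ is the *mass* of a set $E$. Thus sets of zero mass and sets of zero area coincide. The target loads $\mathbf c=(c_1,\dots,c_n)$ satisfy $c_i>0$ and $\sum_i c_i=1$. All partitions and assignments are measurable.

## 2 Problem formulation

Among partitions $R_1,\dots,R_n$ of $R$, the problem is to

$$
\text{minimize}\quad \sum_{i=1}^n\int_{R_i} d_i\,d\mu
\qquad\text{s.t.}\quad \mu(R_i)=c_i\quad\forall i. \tag{1}
$$

Its linear relaxation lets facility $i$ serve a fraction $I_i(x)$ of the demand at $x$:

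$$
\text{minimize}\quad C(I):=\int_R\sum_{i=1}^n d_iI_i\,d\mu
\qquad\text{s.t.}\quad \int_R I_i\,d\mu=c_i,\quad I_i\ge0\quad\forall i,\qquad \sum_{i=1}^n I_i=1. \tag{2}
$$

Problem (1) is the case in which every $I_i$ takes values in $\{0,1\}$.

For $\lambda\in\mathbb R^n$ put $\sigma_\lambda(x)=\min_i\{d_i(x)-\lambda_i\}$, and call an index *minimal at $x$* if it attains this minimum. The dual problem of [2] is to

$$
\text{maximize}\quad h(\lambda):=\int_R\sigma_\lambda\,d\mu
\qquad\text{s.t.}\quad \mathbf c^T\lambda=0. \tag{3}
$$

A minimum of affine functions is concave, so (3) is a convex optimization problem. Moreover $h$ is continuous, because

$$
|\sigma_{\lambda'}(x)-\sigma_\lambda(x)|\le\max_i|\lambda_i'-\lambda_i|. \tag{4}
$$

## 3 Optimal partitioning

Fix $\lambda$. For each nonempty $S\subseteq\{1,\dots,n\}$, let $R_S$ be the set of points whose minimal indices are exactly the members of $S$. These finitely many measurable sets partition $R$. A *sharing* divides the mass of each $R_S$ among the members of $S$. That is, it consists of numbers

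$$
z_{iS}\ge0\quad(i\in S),\qquad \sum_{i\in S}z_{iS}=\mu(R_S).
$$

Its *loads*, *relative shortfalls* and *squared error* are

$$
m_i=\sum_{S\ni i}z_{iS},\qquad v_i=\frac{c_i-m_i}{c_i},\qquad Q=\sum_{i=1}^n c_iv_i^2 .
$$

The loads sum to $1$, so $\mathbf c^T\mathbf v=0$. The sharings form a nonempty compact set in a finite-dimensional space, so one of them minimizes $Q$.

**Theorem 1.** *For any $\lambda\in\mathbb R^n$, a sharing that minimizes $Q$ satisfies*

$$
\lim_{t\downarrow0}\frac{h(\lambda+t\mathbf v)-h(\lambda)}{t}=Q .
$$

*Proof.* Let $i,j\in S$ be distinct, with $z_{iS}>0$. Moving a small amount $\delta>0$ from $z_{iS}$ to $z_{jS}$ changes $Q$ by $2\delta(v_i-v_j)+O(\delta^2)$, so minimality gives $v_i\ge v_j$. Hence

$$
z_{iS}>0\quad\Longrightarrow\quad v_i=\max_{j\in S}v_j. \tag{5}
$$

At a fixed point $x\in R_S$, the indices outside $S$ remain non-minimal under small changes of $\lambda$. Thus $\sigma_{\lambda+t\mathbf v}(x)=\sigma_\lambda(x)-t\max_{j\in S}v_j$ for all sufficiently small $t>0$. The difference quotients are bounded by $\max_i|v_i|$, by (4). By bounded convergence, the limit in the theorem exists and equals

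$$
-\sum_S\mu(R_S)\max_{j\in S}v_j
=-\sum_S\sum_{i\in S}z_{iS}v_i
=-\sum_i m_iv_i
=\sum_i(c_i-m_i)v_i
=Q .
$$

The first equality uses (5), and the third uses $\mathbf c^T\mathbf v=0$. $\square$

We can now prove the main theorem of [2].

**Theorem 2.** *Under the assumptions of Section 1, problems (2) and (3) both have optimal solutions, and their optimal values are equal. If $I^*$ is any optimal solution of (2) and $\lambda^*$ is any optimal solution of (3), then for almost every $x\in R$ and every $i$,*

$$
I_i^*(x)>0\quad\Longrightarrow\quad d_i(x)-\lambda_i^*\le d_j(x)-\lambda_j^*\ \text{ for all } j. \tag{6}
$$

*In particular, almost everywhere,*

$$
I_i^*(x)=
\begin{cases}
0&\text{if } d_i(x)-\lambda_i^*>d_j(x)-\lambda_j^*\text{ for some } j,\\
1&\text{if } d_i(x)-\lambda_i^*<d_j(x)-\lambda_j^*\text{ for all } j\ne i.
\end{cases} \tag{7}
$$

The qualifier "almost everywhere" is implicit in [2], since $I^*$ can be altered on a null set. The second case of (7) is printed with $\le$ in the statement there and with $<$ in the proof. The strict form is the intended one, since two tied facilities cannot both have $I_i^*(x)=1$.

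*Proof.* We first choose the weights, using the same bound as [2]. Since $h(\mathbf 0)\ge0$ and $h(\lambda)\le D-\max_i\lambda_i$, problem (3) may be restricted to feasible vectors with all $\lambda_i\le D$. These form a compact set, because $c_i\lambda_i=-\sum_{j\ne i}c_j\lambda_j\ge-D$. Hence (3) has a maximizer $\bar\lambda$.

Next, take a sharing for $\bar\lambda$ that minimizes $Q$. Every vector $\bar\lambda+t\mathbf v$ is feasible for (3), so Theorem 1 gives $Q\le0$. Therefore $m_i=c_i$ for all $i$.

Cut each $R_S$ by vertical lines into pieces of masses $z_{iS}$, $i\in S$. This is possible because the mass of $R_S$ to the left of a vertical line varies continuously from $0$ to $\mu(R_S)$. Let $\bar I_i$ be the indicator of the union of the pieces labelled $i$. Then $\bar I$ is feasible for (2), and it assigns every point to an index that is minimal for $\bar\lambda$.

Finally, for any $I$ feasible for (2) and any $\lambda$ feasible for (3), the constraints give

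$$
C(I)-h(\lambda)=\int_R\sum_{i=1}^n I_i\,(d_i-\lambda_i-\sigma_\lambda)\,d\mu. \tag{8}
$$

Every term of the integrand is nonnegative. So $C(I)\ge h(\lambda)$, with equality exactly when $I$ uses only minimal indices almost everywhere. The pair $(\bar I,\bar\lambda)$ gives equality, so $\bar I$ is optimal and the two optimal values agree. Every optimal pair $(I^*,\lambda^*)$ must then give equality too, which is (6). Statement (7) follows from (6) and $\sum_iI_i^*=1$. $\square$

The same construction yields Theorem 3 of [2].

**Theorem 3.** *Under the assumptions of Section 1, problem (2) has an optimal solution with values in $\{0,1\}$. Hence (1) has an optimal partition, and (1), (2) and (3) have the same value.*

*Proof.* The solution $\bar I$ above consists of indicator functions. $\square$

**Remark 1.** Ties of positive mass can occur at the optimum for a whole interval of target loads. Let $R=([0,2]\times[0,1])\cup([0,1]\times[0,2])$ with uniform demand, and let $p_1=(2,1)$ and $p_2=(2,0)$. From the triangle with vertices $(1,1)$, $(1,2)$, $(0,2)$, the shortest paths to both facilities pass through $(1,1)$. So $d_2-d_1=\sqrt2-1$ on this triangle, which has mass $1/6$.

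Put $a=\mu\{d_2-d_1>\sqrt2-1\}$ and take any $c_1\in(a,a+1/6)$. By Theorem 2, facility 1 would receive at most $a$ if $\lambda_2^*-\lambda_1^*>\sqrt2-1$, and at least $a+1/6$ if $\lambda_2^*-\lambda_1^*<\sqrt2-1$. Hence $\lambda_2^*-\lambda_1^*=\sqrt2-1$, and the whole triangle is tied.

**Remark 2.** The proofs apply to any bounded measurable costs $d_i$, after adding a common constant to make them nonnegative. This includes the fixed service costs and the $\ell_1$ and $\ell_\infty$ distances mentioned in [2].

For such costs, Theorem 2 also holds on any probability space $(R,\mu)$, with null sets taken with respect to $\mu$. In place of the vertical cuts, define $\bar I_i$ on $R_S$ to be $z_{iS}/\mu(R_S)$ for $i\in S$ and $0$ otherwise. If $\mu(R_S)=0$, give $R_S$ to any member of $S$.

**Remark 3.** By (8), every way of dividing each $R_S$ among the members of $S$ with the masses $z_{iS}$ found above is optimal. Vertical cuts need not give connected districts. The choice of relatively star-convex districts is a separate geometric step in [2], carried out after the main theorem, and we do not revisit it.
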